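\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{Minimal Perturbations to Roots of Parameterized Equations:\\
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grcar showed that linearization estimates the minimal perturbation to a
root of continuously differentiable, parameterized equations, in finite
dimensions, when the derivative with respect to the unknowns is onto at
the root. His theorem is proved here, for arbitrary norms, by minimizing
a residual on a compact set.
\end{abstract}

\noindent\textbf{Key words.} parametric optimization, minimal
perturbation, linearization, quotient norm

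\noindent\textbf{AMS subject classifications.} 90C31, 26B10, 46N10

\section{Introduction}

When the parameters of some equations change, how far is a known root
from the nearest root of the new equations? Grcar \cite{Grcar} answered
this question for continuously differentiable equations in finite
dimensions whose derivative with respect to the unknowns is onto at the
known root. The distance is asymptotically equal to the distance for
either of two linearizations in the unknowns. It also agrees to first
order with the distance for the linearization in both unknowns and
parameters. That agreement becomes asymptotic equality if the derivative
with respect to the parameters is one-to-one.

These conclusions receive a shorter proof here, under the same
hypotheses. The equivalences need only the mean value inequality and
compactness in finite dimensions. No iteration, implicit function
theorem, fixed point theorem, or duality enters them. The dual formulas
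of \cite{Grcar} are recovered separately.

\section{Approach}

\subsection{Introduction}

Let $(y_0,x_0)$ satisfy $F(y,x)=0$, where $y$ is the unknown and $x$ is
the parameter. The quantity to be estimated is
\begin{equation}\label{eqn:mu}
\mu_F(x)=\min_{y\,:\,F(y,x)=0}\|y-y_0\| .
\end{equation}
The proof in \cite{Grcar} passes along a chain of three linearized
problems. The first link uses an implicit function theorem, the
continuity of a matrix lower bound, and an iterative comparison of level
sets. The second link compares the feasible sets of two dual problems.

The plan here is to measure residuals in a norm for which the size of
$F(y_0,x)$ is exactly the value of the second linearized problem. A
single estimate, lemma \ref{lem:root}, compares the size of a residual
with the distance to the nearest root. It supplies both links, and it
also shows that the minima exist.

\subsection{Equivalence Relations}

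The two relations and the hypotheses are those of \cite{Grcar}.

\begin{definition}[Differential equivalence]\label{def:diff}
Real functions $f$ and $g$ defined near $x_0$ are differentially
equivalent at $x_0$ if $f(x)-g(x)=o(\|x-x_0\|)$ as $x\to x_0$.
\end{definition}

\begin{definition}[Asymptotic equality]\label{def:asym}
Nonnegative functions $f$ and $g$ defined near $x_0$ are asymptotically
equal at $x_0$ if each $\epsilon>0$ has a neighborhood of $x_0$ on which
$(1-\epsilon)\,g\le f\le(1+\epsilon)\,g$.
\end{definition}

Both are equivalence relations. For the second, note that it can be
restated as: for each $c>1$, both $f\le cg$ and $g\le cf$ hold near
$x_0$.

\begin{hypothesis}\label{hyp}
Items 1--5 are standing assumptions. Item 6 is assumed only where stated.
\begin{enumerate}
\item The spaces $\R^m$, $\R^n$, $\R^p$ carry arbitrary norms.
\item The set $\mathcal D\subseteq\R^m\times\R^n$ is a neighborhood of
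      $(y_0,x_0)$.
\item The function $F:\mathcal D\to\R^p$ is continuously differentiable.
\item $F(y_0,x_0)=0$.
\item The derivative with respect to $y$, $A=D_1F(y_0,x_0)$, is onto.
\item The derivative with respect to $x$, $J=D_2F(y_0,x_0)$, is
      one-to-one.
\end{enumerate}
\end{hypothesis}

\subsection{Linearized Problems}

Put $r(x)=F(y_0,x)$, $K(x)=D_1F(y_0,x)$, $\Delta y=y-y_0$ and
$\Delta x=x-x_0$. Replacing $F$ in (\ref{eqn:mu}) by the function
$F^{(i)}$ of \textbf{Table \ref{tab:problems}} gives a problem whose
value is written $\mu_i(x)$.

\begin{table}[ht]
\caption{The linearizations and their dual problems. The maxima are over
linear functionals $f$ on $\R^p$, a star marks the transpose, and
functionals on $\R^m$ have the dual norm.}
\label{tab:problems}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|l|l|}
\hline
value & constraint function & dual problem\\
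\hline\hline
$\mu_1(x)$ & $F^{(1)}(y,x)=K(x)\,\Delta y+r(x)$ &
  $\max\{f(r(x)):\|K(x)^*f\|\le1\}$\\
$\mu_2(x)$ & $F^{(2)}(y,x)=A\,\Delta y+r(x)$ &
  $\max\{f(r(x)):\|A^*f\|\le1\}$\\
$\mu_3(x)$ & $F^{(3)}(y,x)=A\,\Delta y+J\,\Delta x$ &
  $\max\{f(J\,\Delta x):\|A^*f\|\le1\}$\\
\hline
\end{tabular}
\end{table}

Theorem \ref{thm:first} compares $\mu_F$, $\mu_1$ and $\mu_2$. Theorem
\ref{thm:dual} justifies the last column of the table, and theorem
\ref{thm:third} treats $\mu_3$. Together they contain the results of
\cite[sections 3--6]{Grcar}.

\section{First and Second Equivalences, $\mu_F\equiv\mu_1\equiv\mu_2$}

\subsection{Quotient Norm}

If a linear map $T:\R^m\to\R^p$ is onto, define
\begin{equation}\label{eqn:norm}
\|v\|_T=\min_{w\,:\,Tw=v}\|w\| .
\end{equation}
The minimum is attained because the feasible set is nonempty and closed
in a finite dimensional space. This is the usual quotient norm of
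$\R^m/\ker T$, carried to $\R^p$ by $T$, and it satisfies
$\|Tw\|_T\le\|w\|$. By the definitions, the minima $\mu_2$ and $\mu_3$
are attained, with
\begin{equation}\label{eqn:values}
\mu_2(x)=\|r(x)\|_A
\qquad\text{and}\qquad
\mu_3(x)=\|J\,\Delta x\|_A .
\end{equation}
Grcar introduces this norm, in its dual form, for his last equivalence
\cite[section 6]{Grcar}. The simplification comes from using it at the
outset.

\subsection{Distance to the Nearest Root}

The existence assertion in the next lemma is a form of the theorem of
Graves \cite{Graves}, see also \cite[theorem 1.5]{Ioffe}. Graves
repeats a correction step and passes to a limit, as does \cite{Grcar}.
Replacing such iterations by a minimization is an idea from variational
analysis; see Ekeland \cite[theorem 2]{Ekeland2011} and Ioffe
\cite[section 3]{Ioffe}. Sets like $S$ below are familiar from the
principles of Ekeland \cite{Ekeland1974} and Caristi \cite{Caristi}.
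None of these results is needed here: $S$ is compact, so one correction
step suffices.

\begin{lemma}[Residual and distance]\label{lem:root}
Let $A:\R^m\to\R^p$ be linear and onto, and let $0<\epsilon<1$. Let $G$
be an $\R^p$-valued function whose domain in $\R^m$ contains $y_0$ and
the closed ball $B$ about $y_0$ of radius $\|G(y_0)\|_A/(1-\epsilon)$.
Suppose
\begin{equation}\label{eqn:near}
\|G(z)-G(y)-A(z-y)\|_A\le\epsilon\,\|z-y\|
\qquad\text{for all } y,z\in B .
\end{equation}
Then $G$ has a root nearest to $y_0$, and its distance $\mu$ from $y_0$
satisfies
\begin{equation}\label{eqn:bounds}
(1-\epsilon)\,\mu\le\|G(y_0)\|_A\le(1+\epsilon)\,\mu .
\end{equation}
\end{lemma}

\begin{proof}
(Step 1.) By (\ref{eqn:near}), $G$ is continuous on $B$. Thus the set
\[
S=\{\,y\in B:\ (1-\epsilon)\|y-y_0\|+\|G(y)\|_A\le\|G(y_0)\|_A\,\},
\]
which contains $y_0$, is compact. Let $y$ minimize $\|G\|_A$ on $S$. By
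(\ref{eqn:norm}) there is a $z$ with $A(z-y)=-G(y)$ and
$\|z-y\|=\|G(y)\|_A$. The triangle inequality and $y\in S$ give
\begin{equation}\label{eqn:step}
(1-\epsilon)\|z-y_0\|+\epsilon\,\|G(y)\|_A
\le(1-\epsilon)\|y-y_0\|+\|G(y)\|_A
\le\|G(y_0)\|_A .
\end{equation}
Hence $z\in B$, so (\ref{eqn:near}) applies, and it reads
$\|G(z)\|_A\le\epsilon\,\|G(y)\|_A$. With (\ref{eqn:step}) this places
$z$ in $S$. The choice of $y$ now forces
$\|G(y)\|_A\le\|G(z)\|_A\le\epsilon\,\|G(y)\|_A$, so $G(y)=0$.

(Step 2.) The roots in $B$ therefore form a nonempty compact set. Let
$y_*$ be one nearest to $y_0$. Any root outside $B$ is farther away, so
$\mu=\|y_*-y_0\|$. The left side of (\ref{eqn:bounds}) says just that
$y_*\in B$. The right side is (\ref{eqn:near}) for the points $y_0$ and
$y_*$:
\[
\|G(y_0)\|_A\le\|A(y_0-y_*)\|_A+\epsilon\,\|y_0-y_*\|
\le(1+\epsilon)\,\mu . \qedhere
\]
\end{proof}

Neither constant can be improved, as the scalar examples $A=1$, $y_0=0$,
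$G(y)=(1\pm\epsilon)y-1$ show.

\subsection{Proof of the Two Equivalences}

\begin{theorem}[$\mu_F\equiv\mu_1\equiv\mu_2$]\label{thm:first}
Assume hypothesis \ref{hyp} (1--5). For each $0<\epsilon<1$ there is a
neighborhood of $x_0$ on which the minima $\mu_F$ and $\mu_1$ are
attained and
\[
(1-\epsilon)\,\mu(x)\le\mu_2(x)\le(1+\epsilon)\,\mu(x)
\qquad\text{for both }\mu=\mu_F\text{ and }\mu=\mu_1 .
\]
Consequently $\mu_F$, $\mu_1$, $\mu_2$ are asymptotically equal at $x_0$.
\end{theorem}

\begin{proof}
Since $D_1F$ is continuous, there is a $\delta>0$ such that whenever
$\|\Delta y\|\le\delta$ and $\|\Delta x\|\le\delta$, the point $(y,x)$
is interior to $\mathcal D$ and
\begin{equation}\label{eqn:deriv}
\|(D_1F(y,x)-A)\,w\|_A\le\epsilon\,\|w\|
\qquad\text{for all } w\in\R^m .
\end{equation}
Since $r$ is continuous and $r(x_0)=0$, all $x$ near $x_0$ satisfy
$\|\Delta x\|\le\delta$ and $\|r(x)\|_A\le(1-\epsilon)\,\delta$.

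Fix such an $x$, and let $G$ be either $F(\cdot,x)$ or
$F^{(1)}(\cdot,x)$. In both cases $G(y_0)=r(x)$, so the ball $B$ of lemma
\ref{lem:root} has radius at most $\delta$. The derivative of $G$ at
$y\in B$ is $D_1F(y,x)$ in the first case and $D_1F(y_0,x)$ in the
second, and (\ref{eqn:deriv}) covers both. The mean value inequality for
$G-A$ on the convex set $B$ thus gives (\ref{eqn:near}). Lemma
\ref{lem:root} completes the proof, because $\|G(y_0)\|_A=\mu_2(x)$ by
(\ref{eqn:values}).
\end{proof}

\section{The Dual Problems}

The equalities in this section are standard; compare Luenberger
\cite[p.\ 119]{Luenberger}. They rest on the following consequence of
the Hahn--Banach theorem: the norm of a vector $v$ is the maximum of
$f(v)$ over the functionals $f$ of dual norm at most $1$.

\begin{theorem}[Dual formulas]\label{thm:dual}
Assume hypothesis \ref{hyp} (1--5). For $x$ near $x_0$, each maximum in
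Table \ref{tab:problems} is attained and equals the corresponding
$\mu_i(x)$.
\end{theorem}

\begin{proof}
If $T$ is onto, then by (\ref{eqn:norm}) it maps the closed unit ball of
$\R^m$ onto the closed unit ball of $\|\cdot\|_T$. The norm of $f$ dual
to $\|\cdot\|_T$ is therefore $\max_{\|w\|\le1}f(Tw)=\|T^*f\|$, whence
\[
\|v\|_T=\max\{f(v):\|T^*f\|\le1\}.
\]
Taking $T=A$ in (\ref{eqn:values}) settles $\mu_2$ and $\mu_3$. Some
$p\times p$ minor of $K(x_0)=A$ is nonzero, and it remains nonzero
nearby. There $K(x)$ is onto and $\mu_1(x)=\|r(x)\|_{K(x)}$, so taking
$T=K(x)$ settles $\mu_1$.
\end{proof}

\section{Third Equivalence, $\mu_2\equiv\mu_3$}

This step is already brief in \cite[sections 2 and 6]{Grcar}. The
argument below is essentially the one given there, with
(\ref{eqn:values}) in place of the dual problems.

\begin{theorem}[$\mu_2\equiv\mu_3$]\label{thm:third}
Assume hypothesis \ref{hyp} (1--5). Each of $\mu_F$, $\mu_1$, $\mu_2$,
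$\mu_3$ is at most $L\|\Delta x\|$ near $x_0$, for some constant $L$.
Any function asymptotically equal to one of them is differentially
equivalent to it, and all four are differentially equivalent at $x_0$.
If item 6 also holds, then all four are asymptotically equal at $x_0$.
\end{theorem}

\begin{proof}
(Part 1.) The function $r$ vanishes at $x_0$ and has derivative $J$
there. By (\ref{eqn:values}), the triangle inequality, and the
equivalence of norms on $\R^p$,
\begin{equation}\label{eqn:third}
|\mu_2(x)-\mu_3(x)|\le\|r(x)-J\,\Delta x\|_A=o(\|\Delta x\|).
\end{equation}
Thus $\mu_2$ and $\mu_3$ are differentially equivalent. Since
$\mu_3(x)=\|J\,\Delta x\|_A$ is $O(\|\Delta x\|)$, so is $\mu_2$, and
then so are $\mu_F$ and $\mu_1$ by theorem \ref{thm:first}. This gives
$L$. If $g$ is asymptotically equal to one of the four values, $\mu$,
then for each $\epsilon>0$ we have
$|g-\mu|\le\epsilon\mu\le\epsilon L\|\Delta x\|$ near $x_0$, which is
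differential equivalence. By theorem \ref{thm:first}, this applies to
$g=\mu_2$ with $\mu=\mu_F$ or $\mu_1$.

(Part 2.) If $J$ is one-to-one, then $\|J\,\Delta x\|_A$ is a norm of
$\Delta x$, so $\mu_3(x)\ge c\,\|\Delta x\|$ for some $c>0$. For each
$\epsilon>0$, (\ref{eqn:third}) then gives
$|\mu_2-\mu_3|\le\epsilon\mu_3$ near $x_0$. Hence $\mu_3$ is
asymptotically equal to $\mu_2$, and so to the others.
\end{proof}

Item 6 cannot be omitted from the last assertion. For the scalar
equation $y-x^2=0$ at $(0,0)$, the values are $\mu_F(x)=x^2$ and
$\mu_3(x)=0$.

\section{Summary in Matrix Notation and for 2-Norms}

Regard $K(x)$, $A$ and $J$ as Jacobian matrices. If $F$ is continuously
differentiable and $A$ has full row rank at the root $(y_0,x_0)$, then as
$x\to x_0$:
\begin{enumerate}
\item $\mu_F(x)$ is asymptotically equal to
      $\mu_1(x)=\|r(x)\|_{K(x)}$ and to $\mu_2(x)=\|r(x)\|_A$
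      (theorem \ref{thm:first}).
\item $\mu_F(x)=\|J\,\Delta x\|_A+o(\|\Delta x\|)$, with asymptotic
      equality when $J$ has full column rank (theorem \ref{thm:third}).
\item The three estimates have the dual forms in Table
      \ref{tab:problems} (theorem \ref{thm:dual}).
\end{enumerate}

When $\R^m$ has the 2-norm, $\mu_1$ is known in computer vision as the
Sampson error. Rydell, Torres and Larsson \cite{Rydell} bound its
accuracy for polynomial equations. The formula of
\cite[section 7]{Grcar} for evaluating the three estimates follows
directly from (\ref{eqn:norm}).

\begin{lemma}[Evaluation for 2-norms]
Give $\R^m$ the 2-norm. Let $T\in\R^{p\times m}$ have full row rank, and
write $T^{\mathsf T}=QR$, where $Q$ has orthonormal columns and $R$ is
square. Then $\|v\|_T=\|R^{-\mathsf T}v\|_2$.
\end{lemma}

\begin{proof}
The equation $Tw=v$ is the same as $Q^{\mathsf T}w=R^{-\mathsf T}v$. Its
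solution $w=QR^{-\mathsf T}v$ is orthogonal to $\ker Q^{\mathsf T}$, so
it is the shortest, and its length is $\|R^{-\mathsf T}v\|_2$.
\end{proof}

\end{document}
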